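# The Price of Well-Shaped Triangles: Limits of Reweighted Cycle Consistency for Detecting Corrupted Camera Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Cycle-Sync initializes its camera location solver with T-AAB, an iteratively reweighted average of 3-cycle inconsistencies over well-shaped triangles. We determine how far the guarantees for this step can be improved when clean directions are noiseless.

Suppose first that triangle angles lie in $(\alpha,\pi-\alpha)$, with $\alpha<\pi/3$. The optimal tolerance of monotone reweighting is then a fraction $\nu\alpha/(\pi+\alpha)$ of corrupted triangles per edge, where $\nu\in(0,1)$ measures how strongly clean triangles expose a corrupted edge. Above this value, a single example defeats every monotone rule.

We then consider Gaussian cameras on an Erdős–Rényi graph with $np^2\ge C\log n$, whose edges are corrupted independently with probability $q\le1/2$. With high probability, T-AAB fails to identify the clean edges as soon as the expected number of corrupted edges tends to infinity. This contradicts its reported tolerance of order $1/\sqrt{\log n}$. The cause is the restriction to well-shaped triangles. Without it, the same iteration identifies the clean edges, and hence the locations, for all $q$ below a small absolute constant. If an adversary selects the corrupted edges, it tolerates a corrupted degree of order $np^2$. This order is optimal for identifying clean edges from triangle inconsistencies alone.

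## 1 Introduction

Global structure-from-motion pipelines place the cameras using the directions between pairs of them. Some of these directions are grossly wrong. A common first step is therefore to score each direction by how well it closes the triangles that contain it.

Formally, there are distinct unknown locations $\mathbf t_1,\dots,\mathbf t_n\in\mathbb R^3$ and a graph $G([n],E)$. Write
$$\ell_{ij}=\|\mathbf t_i-\mathbf t_j\|,\qquad \gamma^*_{ij}=(\mathbf t_i-\mathbf t_j)/\ell_{ij}.$$
Each edge carries an observed unit vector $\gamma_{ij}=-\gamma_{ji}$. The edge is *clean* if $\gamma_{ij}=\gamma_{ij}^*$ and *corrupted* otherwise. We wish to identify the clean edges, after which the locations are found from linear equations, up to translation and scale.

Li, Shi and Lerman [1] prove that reweighted triangle scores achieve this under a deterministic condition that excludes thin triangles. Their algorithm, T-AAB, enforces the condition by discarding triangles with an extreme observed angle. This work asks how much corruption reweighting can tolerate under the angle condition, and what it costs to enforce that condition.

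### 1.1 Relevant previous works

The standard model has i.i.d. Gaussian locations and an Erdős–Rényi graph $G(n,p)$. Let $n\epsilon_b$ be the maximum degree of the corrupted subgraph. For sufficiently large $p$, ShapeFit is exact against adversarial corruption with $\epsilon_b$ of order $p^5/\log^3n$ [3]. Least Unsquared Deviations (LUD) [5] is exact with $\epsilon_b$ of order $p^{7/3}/\log^{9/2}n$ [4].

Shi and Lerman [2] introduced the All-About-that-Base (AAB) inconsistency and its iterative reweighting. For the unweighted statistic they proved approximate separation in expectation, with a corruption probability of order $1/\sqrt{\log n}$. They also noted that the logarithm disappears for suitable compactly supported locations. It enters through the well-distributedness condition of [3].

Cycle-edge message passing [6] treats the analogous problem over compact groups, with both exponential weights and hard thresholding. No angle condition arises there. The analysis in [1] carries this approach over to directions, and reports $\epsilon_b$ of order $p/\sqrt{\log n}$ for T-AAB under independent corruption. Our positive results use the two-sided induction of [6, 1], and our thresholding rule is taken from [6].

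More recently, TriDE [7] repairs directions using triangles together with keypoint evidence. Its theory uses that extra evidence and does not cover fully adversarial directions. TriP [8] is a different triangle-based solver with its own recovery theory. We have not compared its hypotheses with ours, and we claim no priority for constant-fraction recovery by algorithms other than AAB. We know of no earlier lower bound for reweighted AAB.

### 1.2 Contributions

All results assume noiseless clean directions.

1. Under the angle condition with $\alpha<\pi/3$, we find the exact tolerance of monotone reweighting (Theorem 2.1). It is linear in $\alpha$, whereas the bound in [1] is quadratic. The matching example also covers adaptive and learned weights, provided they are monotone.

2. In the Gaussian model with $np^2\ge C\log n$, we show that T-AAB fails to separate the edges once the expected number of independently corrupted edges diverges (Theorem 2.2). Thus the T-AAB entry in Table 1 of [1] does not hold as a separation guarantee.

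3. In the same model, we show that the untruncated iteration needs no angle condition and loses no logarithmic factor (Theorem 2.3). It tolerates arbitrary corruption of a small constant fraction of the triangles on every edge.

4. For adversarially placed corruption in this model, we show that $\epsilon_b\asymp p^2$ is the limit of edge identification from triangle inconsistencies (Theorems 2.3 and 2.4).

## 2 The Limits of Cycle Reweighting

We define the reweighting rules in §2.1 and find their deterministic tolerance in §2.2. The Gaussian model is treated in §2.3–2.5. Proofs appear in the supplementary material.

### 2.1 Scores and reweighting rules

Let $E_g$ and $E_b$ be the clean and corrupted edges, and let $s^*_{ij}=\angle(\gamma_{ij},\gamma^*_{ij})$. We measure angles in radians, while [1] divides them by $\pi$. Set
$$N_{ij}=\{k: ik,jk\in E\},\qquad G_{ij}=\{k: ik,jk\in E_g\},\qquad B_{ij}=N_{ij}\setminus G_{ij}.$$
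We assume that $N_{ij}\neq\emptyset$ for every edge. For $k\in N_{ij}$, the observed angle and the AAB inconsistency are
$$\theta_{ij,k}=\angle(\gamma_{ik},\gamma_{jk}),\qquad d_{ij,k}=\min\{\angle(\gamma_{ij},v):\ v\in\operatorname{cone}(\gamma_{ik},\gamma_{kj}),\ v\ne0\}.$$
Here $\operatorname{cone}$ denotes the set of nonnegative combinations. A triangle with three clean edges has $d_{ij,k}=0$. Define
$$\lambda=\max_{ij\in E}\frac{|B_{ij}|}{|N_{ij}|},\qquad \mu=\min_{ij\in E_b}\frac{\sum_{k\in G_{ij}}d_{ij,k}}{|G_{ij}|\,s^*_{ij}},\qquad \nu=\min_{ij\in E_b}\frac{\sum_{k\in G_{ij}}d_{ij,k}}{|N_{ij}|\,s^*_{ij}}.$$
The parameters $\lambda$ and $\mu$ are those of [1]. When $\lambda<1$ and $E_b\ne\emptyset$, we have $\mu(1-\lambda)\le\nu\le\mu\le1$.

A *reweighting rule* computes scores
$$s_{ij,0}=\frac1{|N_{ij}|}\sum_{k\in N_{ij}}d_{ij,k},\qquad s_{ij,t+1}=\sum_{k\in N_{ij}}w_{ij,k,t}\,d_{ij,k},$$
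where the weights of each edge are nonnegative and sum to one. The rule *separates* if the scores tend to zero on $E_g$ and stay bounded away from zero on $E_b$. It is *monotone* if
$$\max(s_{ik,t},s_{jk,t})\le\min(s_{il,t},s_{jl,t})\quad\Longrightarrow\quad w_{ij,k,t}\ge w_{ij,l,t}.\tag{1}$$
Apart from (1), the weights may depend on the edge, the data and the history in any way. Two examples are:

- The *exponential rule*, analyzed in [1], takes $w_{ij,k,t}\propto e^{-\beta_t(s_{ik,t}+s_{jk,t})}$.
- The *thresholding rule* takes uniform weights on $\{k\in N_{ij}:\max(s_{ik,t},s_{jk,t})\le\tau_t\}$, or on $N_{ij}$ if this set is empty.

*Truncation at angle $\alpha$* replaces $N_{ij}$ by the set of *retained* $k$, namely those with $\alpha\le\theta_{ij,k}\le\pi-\alpha$. T-AAB is the exponential rule truncated at $\alpha=\arcsin0.6$.

We say that the clean edges *determine the locations* if every configuration with $\mathbf y_i-\mathbf y_j\in\mathbb R\gamma^*_{ij}$ on $E_g$ has the form $\mathbf y_i=c\,\mathbf t_i+\mathbf w$.

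### 2.2 The exact tolerance under the angle condition

The angle condition of [1] is
$$\alpha<\theta_{ij,k}<\pi-\alpha\qquad\text{for all }ij\in E_g,\ k\in N_{ij}.\tag{2}$$
A clean triangle can satisfy it only if $\alpha<\pi/3$.

**Theorem 2.1.** *Let $0<\alpha<\pi/3$ and $L=1+\pi/\alpha$.*

*(a) Assume (2) and $\lambda<\nu/L$. Take $\tau_t=\pi\varrho^t$ with $\lambda L/\nu\le\varrho<1$. The thresholding rule then satisfies, for all $t\ge0$,*
$$s_{ij,t}\le\pi\varrho^t\quad(ij\in E_g),\qquad s_{ij,t}\ge\nu s^*_{ij}\quad(ij\in E_b).$$

*(b) Let $0<\mu_0<1$ and $\lambda_1>\mu_0/L$. There is an instance with $\lambda\le\lambda_1$, $\mu=\mu_0$ and $\nu$ arbitrarily close to $\mu_0$, with the following properties. All observed angles lie in $(\alpha,\pi-\alpha)$, and the clean edges determine the locations. Yet there are a clean edge $xy$ and numbers $U>u>0$ such that every monotone rule satisfies, for all $t\ge0$,*
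$$s_{xy,t}\ge U>u\ge\max_{ij\in E_b}s_{ij,t}.$$

For $0<\nu<1$, the optimal tolerance is therefore
$$\lambda^*=\frac{\nu\alpha}{\pi+\alpha}.$$
In terms of $\mu$, it lies between $\mu/(L+\mu)$ and $\mu/L$. The bound of [1] is asymptotic to $\mu\alpha^2/(8e)$ as $\alpha\to0$. At $\alpha=\arcsin 0.6$ and $\mu=1/2$, that bound is about $0.007$, while the optimum lies between $0.078$ and $0.086$.

The exponential rule comes within a factor $4/(1-\lambda)$ of the optimum (Remark A.2). Learning better monotone weights can thus improve its worst-case tolerance only by a constant factor.

### 2.3 Why truncation fails for Gaussian cameras

In the *Gaussian model*, the $\mathbf t_i$ are i.i.d. $N(0,I_3)$ and $G\sim G(n,p)$ is independent of them. We assume throughout that $np^2\ge C_0\log n$, where $C_0$ is a sufficiently large absolute constant. *Independent corruption* puts each edge in $E_b$ with probability $q$, independently of the other edges and of the locations.

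**Theorem 2.2.** *Fix $0<\alpha<\pi/2$. Consider the Gaussian model under independent corruption, with $q\le1/2$ and $n^2pq\to\infty$. Each of the following holds with probability tending to one.*

*(a) If the corrupted directions are independent and uniform on the sphere, some clean edge has at least one retained triangle, and all its retained triangles have positive inconsistency. Its score stays bounded away from zero under every truncated rule, whatever the weights.*

*(b) The corrupted directions can be chosen so that some clean edge has score $\pi/2$ at every iteration of every truncated rule, while some corrupted edge has all its inconsistencies below $1/n$.*

The condition on $q$ is sharp, since for $n^2pq\to0$ there is no corrupted edge with high probability.

The mechanism is a selection effect. A short edge subtends a small angle at almost every other camera, so truncation discards its clean triangles. A corrupted direction can make the observed angle large. On such an edge, only corrupted triangles survive.

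This also locates the gap in the derivation of Table 1 of [1]. That derivation bounds $\lambda$ by treating each triangle as corrupted with probability $1-(1-q)^2$. This is correct before truncation, but (2) holds only after truncation, and then $\lambda=1$ with high probability.

### 2.4 Exact recovery without truncation

Let $\rho_{ij}=3+\min(\|\mathbf t_i\|,\|\mathbf t_j\|)$.

**Theorem 2.3.** *There are absolute constants $\lambda_0,c>0$ such that, with probability $1-O(n^{-2})$, the Gaussian model has the following property. For every choice of corrupted edges and directions with $\lambda\le\lambda_0$, the clean edges determine the locations. Moreover, the untruncated exponential rule with $\beta_t=\beta_0r^t$, $0<\beta_0\le1/(4\pi)$ and $1<r\le2$ satisfies, for all $t\ge1$,*
$$s_{ij,t}\le\frac{1+\rho_{ij}/\ell_{ij}}{52\,\beta_t}\quad(ij\in E_g),\qquad s_{ij,t}\ge\frac{c\,s^*_{ij}}{\rho_{ij}}\quad(ij\in E_b).$$

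In particular, $E_g=\{ij:s_{ij,t}\le\beta_t^{-1/2}\}$ for all large $t$. With high probability, the hypothesis $\lambda\le\lambda_0$ holds in both of the following cases, with arbitrary corrupted directions (Section B):

- independent corruption with $q\le\lambda_0/4$;
- adversarially selected edges with corrupted degree at most $\lambda_0np^2/4$.

The proof avoids worst-case constants. Short edges do have unstable inconsistencies, but no other edge needs to rely on them. It suffices to control edges of length at least $1/2$ with an endpoint near the origin. The instability of a triangle on such an edge is then governed by the squared norm of its third camera, which has a bounded average.

### 2.5 The limit under adversarially placed corruption

**Theorem 2.4.** *Suppose that no three locations are collinear, and let $\Delta=1+\max_{ij\in E}|N_{ij}|$.*

*(a) For any edge $ij$ and unit vector $\gamma'\neq\gamma^*_{ij}$, there are two data sets of corrupted degree at most $\Delta$ with the following properties. One has $\gamma_{ij}=\gamma^*_{ij}$, the other has $\gamma_{ij}=\gamma'$, and all the numbers $d_{xy,z}$ and $\theta_{xy,z}$ agree between them. No method that sees only these numbers and the graph can identify $E_g$ in both.*

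*(b) For any nonisolated vertex $i$ and any point $\mathbf y$ outside a finite union of lines, there is a data set of corrupted degree at most $\Delta$ with the following properties. Exactly two edges at $i$ are corrupted, and they carry the directions of a camera at $\mathbf y$. Under every untruncated rule their scores are always zero, while the scores of all clean edges at $i$ stay bounded away from zero.*

In case (b), keeping the edges whose scores vanish places camera $i$ at a point of the adversary's choice. In the Gaussian model, $\Delta\le3np^2$ with high probability. Table 1 summarizes the resulting bounds.

| Method | Corrupted edges | $\epsilon_b$ | Reference |
|---|---|---|---|
| ShapeFit | adversarial | order $p^5/\log^3n$ suffices | [3] |
| LUD | adversarial | order $p^{7/3}/\log^{9/2}n$ suffices | [4] |
| Untruncated AAB | adversarial | order $p^2$ suffices | Theorem 2.3 |
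| Any method using only $d,\theta$ | adversarial | fails at $3p^2$ | Theorem 2.4 |
| T-AAB, as reported | independent | order $p/\sqrt{\log n}$ | [1] |
| T-AAB | independent | fails for $\epsilon_b\gg n^{-2}$ | Theorem 2.2 |
| Untruncated AAB | independent | order $p$ suffices | Theorem 2.3 |

**Table 1.** Bounds in the Gaussian model. For independent corruption, $\epsilon_b=pq$ with $q\le 1/2$. "Fails" refers to identifying the clean edges. The first two rows hold in the ranges of $p$ given in [3, 4].

## 3 Conclusion and Limitations

Under the angle condition, monotone reweighting tolerates a fraction $\nu\alpha/(\pi+\alpha)$ of corrupted triangles and no more. For Gaussian cameras, enforcing that condition by truncation destroys exact separation. Keeping all triangles gives the optimal order of tolerance among methods that identify clean edges from triangle inconsistencies.

Our results concern noiseless scores. They contradict neither the deterministic theorem of [1] nor its experiments. In particular, Theorem 2.2 does not say that the full Cycle-Sync solver returns wrong locations, since later stages may compensate for misjudged edges. Theorems 2.1(b) and 2.4 limit the stated classes of methods and are not information-theoretic bounds on location recovery. The constant $\lambda_0$ given by our proof is very small, and its best value is open.

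# Supplementary Material

Section A proves the four theorems. Section B derives the orders in Table 1.

## A Proofs of theory

We use the following elementary fact. For $v\neq0$ and $0\le x<1$,
$$\|v-v'\|\le x\|v\|\quad\Longrightarrow\quad v'\ne0\ \text{ and }\ \angle(v,v')\le\arcsin x\le\pi x/2.\tag{3}$$

In the Gaussian model, write $D=np^2$. By Chernoff's inequality and a union bound, with probability $1-O(n^{-2})$,
$$D/2\le|N_{ij}|\le2D\qquad\text{for all pairs }i\neq j.\tag{4}$$
Almost surely, no four locations are coplanar.

### A.1 Proof of Theorem 2.1(a)

We first bound how much a corrupted triangle can amplify its errors.

**Lemma A.1.** *Let $0<\alpha<\pi/3$. If $ij\in E_g$ and $\theta_{ij,k}\ge\alpha$, then $d_{ij,k}\le L\max(s^*_{ik},s^*_{jk})$.*

**Proof.** Write $s=\max(s^*_{ik},s^*_{jk})$ and $g=\gamma_{ij}^*$. Then
$$\ell_{ij}g=\ell_{ik}\gamma^*_{ik}+\ell_{jk}\gamma^*_{kj}.$$

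**Case 1: $s\ge\alpha/2$.** At least one of $\gamma^*_{ik},\gamma^*_{kj}$ has positive inner product with $g$. Hence $d_{ij,k}\le\pi/2+s\le Ls$.

**Case 2: $s<\alpha/2$.** Put $A=\ell_{ik}/\cos s^*_{ik}$, $B=\ell_{jk}/\cos s^*_{jk}$ and $v=A\gamma_{ik}+B\gamma_{kj}$. We have $\|A\gamma_{ik}-\ell_{ik}\gamma^*_{ik}\|=A\sin s^*_{ik}$, and likewise for $kj$. Therefore
$$\|v-\ell_{ij}g\|\le(A+B)\sin s.$$
The angle between $\gamma_{ik}$ and $\gamma_{kj}$ is at most $\pi-\alpha$. Projecting $v$ onto their bisector gives $\|v\|\ge(A+B)\sin(\alpha/2)$. By (3),
$$d_{ij,k}\le\frac{\pi s}{2\sin(\alpha/2)}\le\frac{\pi s}{\alpha(1-\alpha^2/24)}\le Ls.$$
The last step uses $(1+\alpha/\pi)(1-\alpha^2/24)\ge1$ for $\alpha\le\pi/3$. ∎

We prove part (a) by induction. At $t=0$, every score is at most $\pi$, and the lower bound is the definition of $\nu$.

Assume both bounds at time $t$. Every $k\in G_{ij}$ passes the threshold $\tau_t$, and $G_{ij}\neq\emptyset$ because $\lambda<1$. For $ij\in E_b$, it follows that
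$$s_{ij,t+1}\ge\frac1{|N_{ij}|}\sum_{k\in G_{ij}}d_{ij,k}\ge\nu s^*_{ij}.$$

Now let $ij\in E_g$. Any $k$ passing the threshold has $s^*_{ik},s^*_{jk}\le\tau_t/\nu$, so $d_{ij,k}\le L\tau_t/\nu$ by Lemma A.1. Since all of $G_{ij}$ passes, at most a fraction $\lambda$ of the passing indices lie in $B_{ij}$. The others contribute zero. Thus $s_{ij,t+1}\le\lambda L\tau_t/\nu\le\tau_{t+1}$. ∎

**Remark A.2.** Under (2), the exponential rule separates if $4L\lambda<\nu(1-\lambda)$. Take $\beta_t=\beta_0r^t$ with $\beta_0\le1/(4\pi)$ and $1<r\le\nu(1-\lambda)/(4L\lambda)$. Suppose that clean scores are at most $1/(4\beta_t)$ and corrupted scores are at least $e^{-1/2}\nu s^*_{ij}$, as holds for $t=0$. The unnormalized weights are at most $1$, and at least $e^{-1/2}$ on $G_{ij}$, so the lower bound persists. By Lemma A.1, the next clean scores are at most
$$\frac{e^{1/2}\lambda L}{1-\lambda}\max_{x\ge0}xe^{-\beta_te^{-1/2}\nu x}=\frac{\lambda L}{(1-\lambda)\nu\beta_t}\le\frac1{4\beta_{t+1}}.$$

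### A.2 Proof of Theorem 2.1(b)

We attach to a clean core some corrupted triangles that nearly attain the bound of Lemma A.1. Further triangles keep the scores of the corrupted edges low.

**Parameters.** Choose positive integers $M,m$ such that $\omega=m/(M+m)$ lies in $(\mu_0/L,\lambda_1]$. For small $\eta>0$, put
$$\phi=\alpha/2+\eta,\qquad\varepsilon=\alpha/2+2\eta,\qquad\delta=\mu_0\varepsilon,\qquad U=\omega(\pi/2+\phi).$$
At $\eta=0$ we have $U=\omega L\alpha/2>\delta$. We can therefore fix $\eta>0$ with
$$U>\delta,\qquad\varepsilon<\pi/3,\qquad\pi/2+\phi<\pi-\alpha.$$
Take any integer $K\ge2$ so large that
$$\frac1{K+1}\le\lambda_1,\qquad u:=\delta+\frac{2\phi}{K+1}<U.$$

The construction has four steps. After the first, each new vertex is joined only to the two ends of an existing edge, so it creates exactly one triangle. Each new location is chosen from an infinite set, so all locations can be kept distinct.

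**Step 1: the core.** Take the complete tripartite graph $K_{M,M,M}$ with clean edges. Place its parts in three small balls around the vertices of an equilateral triangle, so that all angles lie in $(\alpha,\pi-\alpha)$. Each core edge lies in $M$ core triangles.

**Step 2: decoys.** Attach $m$ vertices to each core edge $ij$. For each such vertex $k$, choose a unit vector $f$ orthogonal to $g=\gamma^*_{ij}$ and set
$$\mathbf t_k=\frac{\mathbf t_i+\mathbf t_j}2-\frac{\ell_{ij}}{2\tan\eta}f.$$
The true directions are $\gamma^*_{ik}=\cos\eta\,f+\sin\eta\,g$ and $\gamma^*_{kj}=-\cos\eta\,f+\sin\eta\,g$. Corrupt them to
$$\gamma_{ik}=\cos\phi\,f-\sin\phi\,g,\qquad\gamma_{kj}=-\cos\phi\,f-\sin\phi\,g.$$
Both have corruption $\phi+\eta=\varepsilon$. These are the only corrupted edges in the construction.

All these vectors lie in one plane, and the arc from $\gamma_{ik}$ to $\gamma_{kj}$ passes through $-g$. Reading off angles in that plane gives
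$$d_{ij,k}=\pi/2+\phi,\qquad d_{ik,j}=d_{jk,i}=2\phi\ge\delta.$$
The three observed angles are $2\phi$, $\pi/2+\phi$ and $\pi/2+\phi$. All lie in $(\alpha,\pi-\alpha)$.

**Step 3: covers.** Let $xy$ be a corrupted edge. Since $0<\delta<\varepsilon<\pi/2$, exactly two planes through the origin contain $\gamma^*_{xy}$ and make angle $\delta$ with $\gamma_{xy}$. In either plane, let $P$ be the normalized projection of $\gamma_{xy}$, and let $Q$ be a unit vector orthogonal to $P$. For $\chi\in[\pi/3,(\pi-\alpha)/2)$, put
$$a_\pm=\cos\chi\,P\pm\sin\chi\,Q.$$
We have $\angle(P,\gamma^*_{xy})\le\varepsilon<\chi$, so $\gamma^*_{xy}$ is a positive combination of $a_+$ and $a_-$. Hence there is a location $\mathbf t_z$ with $\gamma^*_{xz}=a_+$ and $\gamma^*_{zy}=a_-$. Attach $K$ such vertices $z$ by clean edges, using both planes.

Since $P\in\operatorname{cone}(a_+,a_-)$, we have $d_{xy,z}=\delta$. Next, the vector $v=2\cos\chi\cos\delta\,\gamma_{xy}-a_-$ lies in $\operatorname{cone}(\gamma_{xy},\gamma_{yz})$. As $a_+=2\cos\chi\,P-a_-$,
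$$\|v-a_+\|=2\cos\chi\,\|\cos\delta\,\gamma_{xy}-P\|=2\cos\chi\sin\delta\le\sin\delta.$$
By (3), $d_{xz,y}\le\delta$. Symmetrically, $d_{zy,x}\le\delta$.

The observed angle at $z$ is $\pi-2\chi\in(\alpha,\pi/3]$. The other two equal $\arccos(\cos\chi\cos\delta)\in[\pi/3,\pi/2]$.

**Step 4: padding.** Attach $K$ clean equilateral triangles to each edge created in Step 3.

**Parameters of the instance.** The ratio $|B_{ij}|/|N_{ij}|$ equals $\omega$ on core edges, $1/(K+1)$ on corrupted and cover edges, and $0$ on padding edges. Thus $\lambda\le\lambda_1$. Also $\mu=\delta/\varepsilon=\mu_0$ and $\nu=\mu_0K/(K+1)$.

**The clean edges determine the locations.** Suppose that $\mathbf y_i-\mathbf y_j\in\mathbb R\gamma^*_{ij}$ on $E_g$. For a corrupted edge $xy$, the covers confine $\mathbf y_x-\mathbf y_y$ to both planes of Step 3, and hence to $\mathbb R\gamma^*_{xy}$. Thus $\mathbf y_i-\mathbf y_j=c_{ij}(\mathbf t_i-\mathbf t_j)$ on every edge. The three factors $c_{ij}$ agree on any noncollinear triangle. All triangles of the graph are noncollinear, and they are connected through shared edges. Hence all factors agree.

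**The scores.** Scores are convex combinations of inconsistencies. At all times, therefore, cover edges have score at most $\delta$ and corrupted edges have score at least $\delta$. We show by induction that corrupted edges have score at most $u$ and core edges have score at least $U$. For $t=0$ this follows from the uniform averages. Assume it at time $t$.

Consider a corrupted edge. In each of its $K$ cover triangles, the other two scores are at most $\delta$. In its decoy triangle, the other two scores are at least $\delta$. By (1), the decoy triangle has weight at most $1/(K+1)$. The next score is at most $\delta+2\phi/(K+1)=u$.

Consider a core edge. In each of its $m$ decoy triangles, the other two scores are at most $u$. In each of its $M$ core triangles, they are at least $U>u$. By (1), the decoys have total weight at least $\omega$. The next score is at least $\omega(\pi/2+\phi)=U$. ∎

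### A.3 Proof of Theorem 2.2

We look for a corrupted edge $ik$ and a common neighbor $j$ that lies very close to $i$. Put $\delta=D^{-1/3}$, so that $\delta\to0$. Fix a large integer $M$. Unspecified constants below depend only on $\alpha$.

**Step 1: the graph.** With probability tending to one, the following hold:

- The bounds (4) are satisfied.
- Every pair of vertices has at least $D/8$ common neighbors through clean edges. This follows from Chernoff's inequality, since $q\le1/2$.
- There are $M$ vertex-disjoint corrupted edges $i_ak_a$. Indeed, split the vertices into $M$ nearly equal blocks. Each block contains a corrupted edge with probability tending to one, since $n^2pq\to\infty$.

Condition on such $E$ and $E_b$, and fix the $M$ edges. Call their $2M$ endpoints *special*. Let $J_a$ be the set of nonspecial vertices joined to both $i_a$ and $k_a$ by clean edges. For large $n$, we have $D/9\le|J_a|\le2D$.

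**Step 2: the special locations.** Expose the special locations and let $I=\{a:\|\mathbf t_{i_a}\|\le1\}$. A standard Gaussian vector in $\mathbb R^3$ has norm at most $1$ with probability greater than $0.19$. Thus, with probability $1-O(1/M)-o(1)$, we have $|I|\ge M/10$ and all special locations are more than $4\delta/\sin\alpha$ apart. Condition on such locations.

For $a\in I$, define two closed balls:

- $S_a$ has center $\mathbf t_{i_a}+\delta\gamma^*_{k_ai_a}$ and radius $\delta$.
- $S'_a$ has center $\mathbf t_{i_a}$ and radius $2\delta/\sin\alpha$.

Then $S_a\subset S'_a$, and the balls $S'_a$ are disjoint. The Gaussian measures $x_a$ of $S_a$ and $y_a$ of $S_a'$ are both $\Theta(1/D)$.

**Step 3: a second moment estimate.** For $a\in I$ and $j\in J_a$, let $X_{a,j}$ indicate that

1. $\mathbf t_j\in S_a$;
2. no nonspecial $l\in N_{i_aj}$ has $\mathbf t_l\in S'_a$;
3. $\alpha\le\angle(\gamma_{i_ak_a},\gamma_{jk_a})\le\pi-\alpha$.

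Given the locations, the third event has probability $\cos\alpha$, because $\gamma_{i_ak_a}$ is uniform. If $n_{aj}\le2D$ counts the nonspecial vertices in $N_{i_aj}$, then
$$\mathbb EX_{a,j}=x_a(1-y_a)^{n_{aj}}\cos\alpha=\Theta(1/D).$$
Hence $Y_a=\sum_{j\in J_a}X_{a,j}$ has mean $\Theta(1)$. It is at most a binomial variable with parameters $|J_a|$ and $x_a$, so $\mathbb EY_a^2=O(1)$.

Let $a\ne b$. If $j=j'$, then $X_{a,j}X_{b,j'}=0$. Otherwise, drop the requirement on $l=j'$ from the first event, and the requirement on $l=j$ from the second. A vertex that must avoid both $S'_a$ and $S'_b$ does so with probability $1-y_a-y_b\le(1-y_a)(1-y_b)$. The directions $\gamma_{i_ak_a}$ and $\gamma_{i_bk_b}$ are independent. Therefore
$$\mathbb E[X_{a,j}X_{b,j'}]\le\frac{\mathbb EX_{a,j}\ \mathbb EX_{b,j'}}{(1-y_a)(1-y_b)}.$$
It follows that $\operatorname{Cov}(Y_a,Y_b)\le O(1/D)$. Chebyshev's inequality gives
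$$\Pr\Big(\sum_{a\in I}Y_a=0\Big)\le O(1/M)+o(1).$$
Letting $n\to\infty$ and then $M\to\infty$, we conclude that some $X_{a,j}$ equals one with probability tending to one.

**Step 4: conclusion.** Fix such $a$ and $j$, and write $i=i_a$, $k=k_a$. The edge $ij$ is clean and $\ell_{ij}\le2\delta$. Every $l\in N_{ij}$, special or not, has $\ell_{il}>2\delta/\sin\alpha$. By the law of sines,
$$\sin\angle(\gamma^*_{il},\gamma^*_{jl})\le\ell_{ij}/\ell_{il}<\sin\alpha\qquad(l\in N_{ij}).\tag{5}$$
Thus no index in $G_{ij}$ is retained, whereas $k$ is retained. Every retained triangle on $ij$ contains an independent uniform direction. Almost surely its three directions are linearly independent, so its inconsistency is positive. The score of $ij$ is always at least the minimum of these finitely many positive numbers. This proves (a).

For (b), keep the same locations and edges, and choose the corrupted directions anew. The ball $S_a$ lies in the ball with diameter $[\mathbf t_i,\mathbf t_k]$, so $\langle\gamma^*_{ij},\gamma^*_{kj}\rangle\le0$. Choose $\gamma_{ik}$ orthogonal to both $\gamma_{ij}^*$ and $\gamma_{kj}^*$. Then $\theta_{ij,k}=d_{ij,k}=\pi/2$.

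Choose all other corrupted directions sufficiently close to the truth. By the strict inequality in (5), $k$ is the only retained index for $ij$, so the score of $ij$ is always $\pi/2$. A corrupted edge $i_bk_b$ with $b\ne a$ shares no triangle with $ik$. By continuity at noncollinear triangles, all its inconsistencies can be made smaller than $1/n$. ∎

### A.4 Proof of Theorem 2.3

We first prove two geometric estimates, then a deterministic separation result, and finally verify its hypotheses. Define
$$\sigma_{ij}=s^*_{ij}/\rho_{ij},\qquad u_k=3+\|\mathbf t_k\|,\qquad H_{ij}=1+\rho_{ij}/\ell_{ij}.$$

**Lemma A.3.** *For $ij\in E_g$ and $k\in N_{ij}$, we have $d_{ij,k}\le\pi H_{ij}u_k^2(\sigma_{ik}+\sigma_{jk})$.*

**Proof.** The vector $v=\ell_{ik}\gamma_{ik}+\ell_{jk}\gamma_{kj}$ is within distance $\ell_{ik}s^*_{ik}+\ell_{jk}s^*_{jk}$ of $\ell_{ij}\gamma^*_{ij}$. If this bound is less than $\ell_{ij}$, apply (3). Otherwise use $d_{ij,k}\le\pi$. In both cases,
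$$d_{ij,k}\le\pi(\ell_{ik}s^*_{ik}+\ell_{jk}s^*_{jk})/\ell_{ij}.$$
Now $\rho_{ik},\rho_{jk}\le u_k$. The triangle inequality also gives
$$\max(\ell_{ik},\ell_{jk})\le\ell_{ij}+\min(\|\mathbf t_i\|,\|\mathbf t_j\|)+\|\mathbf t_k\|\le\ell_{ij}H_{ij}u_k.$$
Substituting $s^*=\rho\sigma$ finishes the proof. ∎

For each edge $ij$, fix an affine plane $\Pi_{ij}$ that contains $\mathbf t_i$ and $\mathbf t_j$ and is parallel to $\gamma_{ij}$.

**Lemma A.4.** *If $k\in G_{ij}$, $\|\mathbf t_k\|\le3$ and $\operatorname{dist}(\mathbf t_k,\Pi_{ij})\ge1/2$, then $d_{ij,k}\ge\sigma_{ij}/20$.*

**Proof.** Write $s=s^*_{ij}$ and $\rho=\rho_{ij}$. Let $h$ be the distance from $\mathbf t_k$ to the line through $\mathbf t_i,\mathbf t_j$. Then
$$1/2\le h\le\min(\ell_{ik},\ell_{jk})\le\rho.$$
The component of $\gamma_{ij}$ normal to the plane of the true triangle has length $\sin s\cdot\operatorname{dist}(\mathbf t_k,\Pi_{ij})/h$. Hence
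$$d_{ij,k}\ge\frac{\sin s}{2h}.\tag{6}$$

We need a second bound when $s$ is near $\pi$. Let $\psi$ be the larger of the interior angles of the true triangle at $i$ and $j$. The angle between $-\gamma^*_{ij}$ and $\operatorname{cone}(\gamma^*_{ik},\gamma^*_{kj})$ is $\pi-\psi$. If $\psi\le\pi/2$, then $\pi-\psi\ge h/\rho$. If $\psi$ is obtuse, say at $i$, then $\ell_{ik}<\ell_{jk}$, and so
$$\pi-\psi\ge\sin\psi=h/\ell_{ik}\ge h/\rho.$$
In both cases the triangle inequality on the sphere gives
$$d_{ij,k}\ge h/\rho-(\pi-s).\tag{7}$$

There are now three cases:

- If $s\le\pi/2$, then (6) gives $d_{ij,k}\ge s/(\pi\rho)$.
- If $s>\pi/2$ and $\pi-s\ge h/(2\rho)$, then (6) gives $d_{ij,k}\ge1/(2\pi\rho)$.
- If $\pi-s<h/(2\rho)$, then (7) gives $d_{ij,k}\ge1/(4\rho)$.

Each bound is at least $s/(2\pi^2\rho)\ge\sigma_{ij}/20$. ∎

Let $V_1,\dots,V_4$ be the balls of radius $1/2$ centered at
$$(1,1,1),\quad(1,-1,-1),\quad(-1,1,-1),\quad(-1,-1,1).$$
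They lie within distance $3$ of the origin. For a plane $\{x:\langle x,v\rangle=b\}$ with $\|v\|=1$, the squared distances to the four centers sum to $4+4b^2$. Hence every plane is at distance at least $1/2$ from one of the balls.

**Proposition A.5.** *Let $\kappa>0$ and $\xi=\kappa^2/7000$. Suppose that every edge $ij$ satisfies*
$$\min_{1\le a\le4}|\{k\in G_{ij}:\mathbf t_k\in V_a\}|\ge\kappa|N_{ij}|,\qquad\sum_{k\in B_{ij}}u_k^2\le\xi|N_{ij}|.\tag{8}$$
*Then the score bounds of Theorem 2.3 hold with $c=\kappa e^{-1/2}/20$.*

**Proof.** Call a clean edge an *anchor* if it has length at least $1/2$ and an endpoint of norm at most $3$. Every anchor has $H_{ij}\le13$.

For each edge $ij$, choose a ball $V_a$ at distance at least $1/2$ from $\Pi_{ij}$, and put $A_{ij}=\{k\in G_{ij}:\mathbf t_k\in V_a\}$. Then $|A_{ij}|\ge\kappa|N_{ij}|$. For $k\in A_{ij}$, both $ik$ and $jk$ are anchors, and $d_{ij,k}\ge\sigma_{ij}/20$ by Lemma A.4.

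We prove by induction that
$$s_{ij,t}\le\frac1{4\beta_t}\ \text{ on anchors},\qquad s_{ij,t}\ge c\,\sigma_{ij}\ \text{ on all edges}.\tag{9}$$
At $t=0$, the first bound follows from $\beta_0\le1/(4\pi)$. The second follows by keeping only the terms in $A_{ij}$.

Assume (9) at time $t$. The unnormalized weights $e^{-\beta_t(s_{ik,t}+s_{jk,t})}$ are at most $1$, and at least $e^{-1/2}$ on $A_{ij}$. Their sum thus lies between $\kappa e^{-1/2}|N_{ij}|$ and $|N_{ij}|$. Keeping only the terms in $A_{ij}$ gives $s_{ij,t+1}\ge c\,\sigma_{ij}$.

For a clean edge $ij$, put $x_k=\sigma_{ik}+\sigma_{jk}$. We apply Lemma A.3, the lower bound in (9), the inequality $xe^{-bx}\le1/(eb)$, and (8):
$$s_{ij,t+1}\le\frac{e^{1/2}\pi H_{ij}}{\kappa|N_{ij}|}\sum_{k\in B_{ij}}u_k^2\,x_ke^{-\beta_tcx_k}\le\frac{20\pi\xi H_{ij}}{\kappa^2\beta_t}\le\frac{H_{ij}}{52\,\beta_{t+1}}.$$
The last step uses $\beta_{t+1}\le2\beta_t$ and $40\pi/7000<1/52$. This is the asserted bound on clean edges. On anchors it is at most $1/(4\beta_{t+1})$, which completes the induction. ∎

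**Verification of (8).** The four balls have the same Gaussian measure $\pi_0>0$. Set $\kappa=\pi_0/4$ and $\xi=\kappa^2/7000$. Choose an absolute constant $T$ with $\mathbb E[u_k^2\mathbf 1_{\{u_k>T\}}]\le\xi/4$, and let
$$\lambda_0=\min\{\pi_0/4,\ \xi/(2T^2)\}.$$

Condition on a graph satisfying (4). The locations indexed by $N_{ij}$ are i.i.d. Gaussian, and $u_k^2\mathbf 1_{\{u_k>T\}}$ is subexponential with an absolute parameter. By the Chernoff and Bernstein inequalities, with probability $1-e^{-\Omega(D)}$,
$$\min_a|\{k\in N_{ij}:\mathbf t_k\in V_a\}|\ge\frac{\pi_0}2|N_{ij}|,\qquad\sum_{k\in N_{ij}}u_k^2\mathbf 1_{\{u_k>T\}}\le\frac\xi2|N_{ij}|.$$
For large $C_0$, these bounds hold on all edges with probability $1-O(n^{-2})$. This event does not involve the corruption.

On this event, consider any corruption with $\lambda\le\lambda_0$. Removing $B_{ij}$ leaves at least $\kappa|N_{ij}|$ indices in each ball. Moreover,
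$$\sum_{k\in B_{ij}}u_k^2\le(\lambda_0T^2+\xi/2)|N_{ij}|\le\xi|N_{ij}|.$$
Thus (8) holds, and Proposition A.5 gives the score bounds.

**The clean edges determine the locations.** Suppose that $\mathbf y_i-\mathbf y_j\in\mathbb R\gamma^*_{ij}$ on $E_g$. Each $k\in G_{ij}$ confines $\mathbf y_i-\mathbf y_j$ to $\operatorname{span}(\gamma^*_{ik},\gamma^*_{kj})$. By (8), every edge has at least two such indices, and their planes are distinct. Hence $\mathbf y_i-\mathbf y_j\in\mathbb R\gamma^*_{ij}$ on all of $E$.

By (4), the same argument with $N_{ij}$ extends this conclusion to all pairs. The scale factors agree on every triangle, so they are all equal. ∎

### A.5 Proof of Theorem 2.4

**(a)** Let $R$ be the reflection that exchanges $\gamma^*_{ij}$ and $\gamma'$. For every $k\in N_{ij}$, choose $\gamma_{ik}$ and $\gamma_{jk}$ in the plane fixed by $R$. Set $\gamma_{ij}=\gamma^*_{ij}$ in the first data set and $\gamma_{ij}=\gamma'$ in the second. Leave all other edges clean.

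The corrupted degree is at most $|N_{ij}|+1$. Triangles not containing $ij$ are identical in the two data sets. Those containing $ij$ are mapped to each other by $R$. Both $d$ and $\theta$ are invariant under orthogonal maps, so they agree.

**(b)** Since every edge lies in a triangle, $i$ has at least two neighbors. Let $F$ consist of two of them. Choose $\mathbf y$ off the line through their locations. Require also that $\mathbf y-\mathbf t_j\notin\mathbb R\gamma^*_{ik}$ for all $j\in F$ and all neighbors $k$ of $i$. These conditions exclude finitely many lines.

For $j\in F$, set $\gamma_{ij}=(\mathbf y-\mathbf t_j)/\|\mathbf y-\mathbf t_j\|$. Leave the other edges at $i$ clean. For each edge $jk$ between two neighbors of $i$, proceed as follows.

- If $j,k\in F$, leave $jk$ clean. The triangle is realized by $\mathbf y,\mathbf t_j,\mathbf t_k$, so its inconsistencies vanish.
- If $j\in F$ and $k\notin F$, set $\gamma_{kj}=\gamma_{ij}$. Then $d_{ij,k}=0$. Also $d_{ik,j}>0$, because $\operatorname{cone}(\gamma_{ij},\gamma_{jk})=\mathbb R\gamma_{ij}$ does not contain $\gamma_{ik}$.
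- If $j,k\notin F$, choose $\gamma_{jk}$ orthogonal to $\gamma_{ij}$ and $\gamma_{ik}$. The three directions are linearly independent, so $d_{ij,k}$ and $d_{ik,j}$ are positive.

Leave all remaining edges clean. Vertex $i$ has two corrupted edges, and each neighbor $k$ has at most $|N_{ik}|+1\le\Delta$. All inconsistencies of the two corrupted edges at $i$ are zero, and all those of the clean edges at $i$ are positive. Scores are convex combinations of these finitely many numbers, which proves the claim. ∎

## B Explanation of the Orders in Table 1

Condition on a graph satisfying (4).

**Independent corruption.** For a fixed edge $ij$, the events $k\in B_{ij}$ are independent over $k\in N_{ij}$. Each has probability at most $2q$. If $q\le\lambda_0/4$, Chernoff's inequality gives
$$\Pr(|B_{ij}|>\lambda_0|N_{ij}|)\le e^{-\lambda_0|N_{ij}|/6}\le e^{-\lambda_0D/12}.$$
For large $C_0$, a union bound yields $\lambda\le\lambda_0$ with probability $1-O(n^{-2})$. Theorem 2.3 therefore applies for $\epsilon_b=pq\le\lambda_0p/4$. The hypothesis $n^2pq\to\infty$ of Theorem 2.2 reads $\epsilon_b\gg n^{-2}$.

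**Adversarial corruption.** If the corrupted degree is at most $\lambda_0D/4$, then
$$|B_{ij}|\le\lambda_0D/2\le\lambda_0|N_{ij}|.$$
Thus Theorem 2.3 applies for $\epsilon_b\le\lambda_0p^2/4$. Conversely, (4) gives $\Delta\le2D+1\le3D$, so Theorem 2.4 applies for $\epsilon_b\ge3p^2$.
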